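# What Gradient Gating Computes at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Gating (G²) was designed to slow down the collapse of node features in deep graph neural networks. We determine what survives the collapse, in the weight-free model on which the theory of G² is based. For independent symmetric inputs, an infinitely deep G² network acts as a one-bit quantizer: the standardized feature of a node settles near the sign of that node's own centered input. We prove this on graphs with large, comparable degrees that are not nearly bipartite, whenever the second eigenvalue satisfies $\lambda_2<p/(p+2)$, where $p$ is the gate exponent. The threshold is sharp. Below it, the network has $(1-o(1))2^v$ or more attracting outputs per channel on $v$ nodes, and its standardized features do not suffer rank collapse at any depth. A large spectral gap, which makes ordinary message passing forget fastest, is what allows G² to remember.

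## 1 Introduction

In many graph neural networks (GNNs), node features approach a common value exponentially fast in depth (Oono & Suzuki, 2020; Wu et al., 2023). To counter this *oversmoothing*, Rusch et al. (2023a) introduced Gradient Gating (G²), in which a node slows its update when it resembles its neighbors. Their analysis concerns the speed of the collapse, which they argue becomes algebraic.

Speed does not settle whether a deep network is useful. Rusch et al. (2023b) exhibit models that keep their Dirichlet energy and still lose their accuracy with depth. Among the models they tested, only G² kept both. Roth & Liebig (2023) and Zhang et al. (2026) argue that the real obstacle is rank collapse, which is independent of scale. Indeed, linear diffusion with step sizes of order $1/n$ also decays algebraically, yet after rescaling it retains a single eigenspace of the graph. The question is therefore whether G² merely postpones this outcome or has a different limit.

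We show that it has a different limit. The gate makes each rescaled node feature bistable, and the sign of the input selects the state.

**Main Contributions.**

- We identify the infinite-depth output of G² as the sign pattern of its input, entry by entry. The result concerns the discrete layers and is uniform in depth. It holds for $p>1$ and continuous inputs on rapidly mixing graphs. For $p\ge2$ and inputs with a margin, it holds down to degree $C\log^4v$.
- We prove that $\lambda_2=p/(p+2)$ is the exact threshold for this behavior.
- We deduce that G² stores almost all binary inputs in distinct attractors and preserves almost full stable rank. It needs no connection to the input layer, no reaction term and no normalization between layers.

## 2 Gradient Gating

Let $\mathcal G$ be a connected simple graph on $v$ nodes with degrees $d\le d_i\le\kappa d$, where $\kappa$ is fixed throughout. Put $A_{ij}=1/d_i$ for $i\sim j$ and $A_{ij}=0$ otherwise, and let $L=I-A$. The matrix $A$ is self-adjoint for $\langle u,w\rangle=\sum_i(d_i/d)u_iw_i$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_v$. We write $\|\cdot\|$ for the associated vector and operator norms, $\Pi$ for the orthogonal projection onto constants, and $P=I-\Pi$.

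We study the layers
$$x^{n+1}=(1-\tau^n)\odot x^n+\tau^n\odot Ax^n,\qquad \tau^n=\tanh T(x^n),\qquad T(x)_i=\sum_jA_{ij}|x_j-x_i|^p. \tag{1}$$
This is the unit-step version of model (14) of Rusch et al. (2023a), with mean aggregation in the gate, which they allow. Their ReLU is inactive on nonnegative features. On regular graphs, sum aggregation reduces to (1) by rescaling the input. Different channels evolve separately.

The output at depth $n$ is read after standardization to mean zero and variance one:
$$Y^n=\|\mathbf 1\|\,\frac{Px^n}{\|Px^n\|}. \tag{2}$$

The inputs are $x_i^0=\bar x+\xi_i$, where $\bar x$ is a constant and the $\xi_i$ are independent. Their common law $\mu$ is symmetric, has bounded support and has no atom at $0$. Uniform features on $[0,1]$ and unbiased binary features are examples. We write $s_i=\operatorname{sign}\xi_i$ and $S=\operatorname{diag}(s)$.

The spectral condition is, for some $\varepsilon\in(0,1)$,
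$$\lambda_2\le\frac p{p+2}-\varepsilon,\qquad\lambda_v\ge-1+\varepsilon. \tag{3}$$

We call a sign vector $s$ *$\eta$-generic* if $\|As\|_\infty\le\eta$ and $\|ASA\|\le\eta$. A random sign vector fails this with probability at most $4ve^{-d\eta^2/2}$ (Lemma A.2).

For an integer $K$, we call $\mathcal G$ *$K$-mixing* if all entries of $A^K$ are at most $K/v$. Graphs with $d\ge v/K$ qualify. So do graphs whose nontrivial eigenvalues are at most $v^{-a}$ in modulus, with $K=K(a,\kappa)$.

## 3 Properties of Infinitely Deep G²

All proofs are in the Supplementary Material (**SM**). Constants may depend on $p,\mu,\kappa,\varepsilon$ and $K$, but not otherwise on the graph.

**G² is a one-bit quantizer.** We begin with continuous inputs.

**Theorem 3.1.** *Let $p>1$ and let $\mu$ have a density. For every $\eta>0$ there are $N,v_0,c>0$ with the following property. On every $K$-mixing graph with $v\ge v_0$ that satisfies (3), with probability at least $1-e^{-cd}$:*

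1. *$|Y_i^n-s_i|\le\eta$ for all $n\ge N$ and all nodes with $|\xi_i|\ge\eta$;*
2. *$Y^n$ converges, and $\|Y^\infty-s^*\|_\infty\le\eta$ for an $\eta$-generic sign vector $s^*$ that agrees with $s$ on those nodes.*

Thus the magnitudes of the inputs are erased and their signs are kept. The depth $N$ does not depend on the size of the graph.

The intuition is as follows. Divide the features by their overall amplitude, and suppose that half of the neighbors of a node sit at $+1$ and half at $-1$. In logarithmic time, the value $r$ of that node then follows
$$\dot r=r-\psi(r),\qquad\psi(r)=2^{-p}\big(|r-1|^p+|r+1|^p\big)\,r. \tag{4}$$
For $p>1$ this equation has stable zeros at $\pm1$ and an unstable zero at $0$. The gate is smallest near the center, so a node there contracts more slowly than the population and drifts outward relative to it.

The sign pattern must also outlast the smooth modes of the graph. The response of the gate multiplies their decay rate by $1+p/2$, so the pattern wins when $(1+p/2)(1-\lambda_2)>1$. This is the first inequality in (3).

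**Sparse graphs.** If the inputs stay away from their mean, the mixing assumption can be dropped.

**Theorem 3.2.** *Let $p\ge2$ and $0\notin\operatorname{supp}\mu$. There are $C,c>0$ with the following property. On every graph with $d\ge C\log^4v$ that satisfies (3), with probability at least $1-e^{-\log^2v}$, the sequence $Y^n$ converges, $\operatorname{sign}Y^n=s$ for every $n\ge0$, and*
$$\|Y^n-s\|_\infty\le C\Big(n^{-c}+\frac{\log v}{\sqrt d}\Big)\qquad\text{for every }n\ge1.$$

The difficulty is that the dynamics contracts in $\ell^2$, whereas staying in the region of contraction requires an $\ell^\infty$ bound. On a sparse graph, a small shift of a large ball is strongly amplified at its center before it decays. We show that random inputs do not produce such shifts, by bounding the operator norm of the matrix of input influences uniformly in depth.

**The threshold is sharp.**

**Theorem 3.3.** *Let $p>1$ and $\lambda_2\ge p/(p+2)+\varepsilon$. There is $c>0$ with the following property. Suppose that either $\mathcal G$ is $K$-mixing and $\eta=c$, or $p\ge2$ and $\eta=c/\log v$. Then the inputs $x^0\in\mathbb R^v$ for which $Y^n$ has a limit within $\ell^\infty$-distance $\eta$ of an $\eta$-generic sign vector form a Lebesgue null set.*

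Above the threshold, conclusion 2 of Theorem 3.1 therefore has probability zero for small $\eta$. If $\mu$ has a density and $d/\log^4v\to\infty$, the conclusion of Theorem 3.2 has probability tending to zero. Within both classes of graphs, the critical exponent is $p=2\lambda_2/(1-\lambda_2)$ whenever this value lies in the admissible range.

**G² has extensive memory and avoids rank collapse.** For a matrix we use the stable rank $\|\cdot\|_*^2/\|\cdot\|_F^2$, as in Zhang et al. (2026), where $\|\cdot\|_*$ is the nuclear norm.

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.2.*

1. *For binary $\mu$, all but a fraction $e^{-\log^2v}$ of the $2^v$ inputs have pairwise distinct limits $Y^\infty$. Each of these limits attracts an open set of inputs.*
2. *Let $\mathbf Y^n\in\mathbb R^{v\times m}$ collect $m\le v$ channels with independent inputs. With probability at least $1-(m+2)e^{-\log^2v}$, for all $n\ge1$,*
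$$\frac{\|\mathbf Y^n\|_*^2}{\|\mathbf Y^n\|_F^2}\ge m\Big(1-C\Big(n^{-c}+\frac{\log v}{\sqrt d}+\sqrt{m/v}\Big)\Big).$$

The dependence of the gate on the node is essential. Replace $\tau^n$ by any scalars $t_n\in(0,1/2]$ with $\sum t_n=\infty$. The component at eigenvalue $\lambda$ is then multiplied by $\prod_n(1-t_n(1-\lambda))$. For almost every input, all standardized channels converge into the $\lambda_2$-eigenspace, and the stable rank tends to $1$ if $\lambda_2$ is simple.

## 4 A Solvable Example

The following example shows what can happen above the threshold. Let $p=2$ and consider the small-amplitude limit $\dot x=-T(x)\odot Lx$ of (1). Split the nodes into four equal cells according to a community label $\ell_i=\pm1$ and a feature $s_i=\pm1$. Fix $\lambda\in(0,1)$. Let each node have a fraction $(1+\lambda)/4$ of its neighbors in each cell of its own community, and $(1-\lambda)/4$ in each of the other two cells.

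Then $A\ell=\lambda\ell$ and $As=A(s\odot\ell)=0$. The plane $x=as+b\ell$ is invariant, and on it
$$\dot a=-2\big(a^2+(1-\lambda)(2-\lambda)b^2\big)a,\qquad \dot b=-2(1-\lambda)\big(2a^2+(1-\lambda)b^2\big)b.$$
Consequently $\int(a^2+b^2)\,dt=\infty$, and for $ab\ne0$,
$$\frac{d}{dt}\log|b/a|=2(2\lambda-1)a^2+2(1-\lambda)b^2.$$
For $\lambda<1/2$, a small community component disappears and the output tends to $\pm s$. For $\lambda>1/2$, any nonzero community component takes over and the output tends to $\pm\ell$. At the threshold, the network switches from reporting the features to reporting the communities.

## 5 Related Work

**Preventing oversmoothing.** Scholkemper et al. (2025) prove that linearized GNNs retain input information when the input is added back at every layer. They also show that batch normalization prevents collapse to one dimension, but leads to a subspace determined by the graph. Non-collapse has also been obtained from large random weights (Epping et al., 2024), persistent noise (Haghir Chehreghani, 2026), shaping the stability of graph modes (Zhu et al., 2026), and a bifurcation that creates two stable patterns (Turan et al., 2026). In (1), every layer is a convex average, the input is never read again, and the features do converge to a constant. The memory lies in the direction from which they converge. We know of no earlier identification of this direction for G², or of the threshold $p/(p+2)$. For wide feedforward networks, Combette et al. (2026) study the survival of input correlations while the variance vanishes.

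**Multistability.** Weakly coupled bistable units have many stable states (MacKay & Sepulchre, 1995), and Wang et al. (2023) add a double-well force to message passing. Liu (2026) proves that suitably chosen recurrent GNNs can approximately realize prescribed finite sets of attractors. Our model has no explicit double well and no weak-coupling parameter.

**Self-similar limits.** Rescaled convergence to two point masses is classical for the kinetic equation of granular media (Benedetto et al., 1997). Our mean-field Lemma A.1 is an elementary analogue. Asymptotic profiles of homogeneous gradient flows are nonlinear eigenfunctions (Bungert & Burger, 2019). Graph $p$-Laplacians can have two-valued eigenfunctions (Amghibech, 2003) and exponentially many eigenvalues (Colbrook, 2026). Our results concern which profile a typical input selects on a general graph, and they use no variational structure.

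## 6 Discussion

Gradient gating changes the limit of deep message passing as well as its speed. For ordinary GNNs, a larger spectral gap improves communication but accelerates oversmoothing (Giraldo et al., 2023). For (1), a gap larger than $2/(p+2)$ lets each node keep its own bit forever, even though every neighborhood average is almost uninformative.

**Future work.** Our theorems do not cover learned weights, asymmetric inputs, inputs correlated with the graph, or bounded degrees. We do not know whether the margin and the restriction $p\ge2$ are needed in Theorem 3.2. Theorem 3.3 excludes the quantized limit above the threshold, but it does not identify what replaces it on a general graph.

---

# Supplementary Material

## A Mathematical Details

The layers commute with adding constants, so we take $\bar x=0$. Let $\operatorname{supp}\mu\subset[-b,b]$. All $x^n$ then lie in $[-b,b]^v$. Absolute values and inequalities between vectors or matrices are entrywise. We use three facts repeatedly:

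- The norm $\|\cdot\|$ is within a factor $\sqrt\kappa$ of the Euclidean norm.
- If $|E|\le\delta(I+A)$, then $E$ has norm at most $2\delta$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.
- Since $\Pi=\Pi A$, we have $\|\Pi u\|_\infty\le\|Au\|_\infty$.

**The mean-field recursion.** On $[-b,b]$ define $\varphi_0(r)=r$ and
$$\varphi_{n+1}=\big(1-\tanh\bar T_n(\varphi_n)\big)\varphi_n,\qquad\bar T_n(r)=\mathbb E|r-\varphi_n(\xi_1)|^p.$$
Each $\varphi_n$ is continuous, odd and sign preserving. Set
$$a_n=\max|\varphi_n|,\qquad z_n=\frac{\varphi_n}{a_n},\qquad h_n=\frac{a_n}{a_{n+1}}-1,\qquad\omega_n(r)=(1+h_n^{-1})\tanh(a_n^pr).$$

**Lemma A.1.** *Let $p>1$. Then $a_n^{-p}\sim p2^{p-1}n$ and $h_n\sim1/(pn)$. For each $\delta>0$ there are $C,c>0$ such that $z_n\ge c$ and $1-z_n\le Cn^{-c}$ on $[\delta,b]$. Moreover, $\omega_n$ tends to $\omega_\infty(r)=2^{1-p}r$ in $C^2[0,10^p]$, at a polynomial rate if $0\notin\operatorname{supp}\mu$.*

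*Proof.* Jensen's inequality gives $\bar T_n(r)\ge|r|^p$, so $a_n\downarrow0$. For large $n$, the map $r\mapsto r(1-\tanh\bar T_n(r))$ has derivative $1-O(a_n^p)$ on $[0,a_n]$ and is therefore increasing. Hence $a_{n+1}=(1-t_n)a_n$ with $t_n=\tanh\bar T_n(a_n)\asymp a_n^p$. It follows that $a_n^p\asymp1/n$.

The function $\frac12((1-r)^p+(1+r)^p)-r^p$ is positive on $[0,1]$ because $p>1$. By symmetry of $\mu$, this gives $\bar T_n(a_n)-\bar T_n(0)\ge ca_n^p$. By convexity, $\bar T_n(a_n)-\bar T_n(a_nr)\ge c(1-r)a_n^p$ for $r\in[0,1]$. Thus, on $(0,b]$ and for large $n$,
$$z_{n+1}\ge z_n\big(1+c(1-z_n)/n\big).$$
So $z_n$ eventually increases with $n$, and $1-z_{n+1}\le(1-z_n)(1-cz_n/n)$. This proves the bounds on $z_n$.

Finally, $t_n/a_n^p=(1+O(1/n))\,\mathbb E|1-z_n(\xi_1)|^p\to2^{p-1}$, at a polynomial rate if $0\notin\operatorname{supp}\mu$. The remaining claims follow. ∎

Let $\rho_n\downarrow0$ bound $\|\omega_n-\omega_\infty\|_{C^2}$, with $\rho_\infty=0$. If $0\notin\operatorname{supp}\mu$, we take $\rho_n=Cn^{-c}$ and let it also bound $|z_n-\operatorname{sign}|$ on $\operatorname{supp}\mu$.

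Put $y^n=x^n/a_n$ and $z^n=(z_n(\xi_i))_i$. These satisfy the exact recursions
$$y^{n+1}=y^n+h_n\big(y^n-g_n(y^n)\big),\qquad z^{n+1}=z^n+h_n\big(z^n-\bar g_n(z^n)\big). \tag{5}$$
Here $g_n(y)=\omega_n(T(y))\odot Ly$, and $\bar g_n(r)=\omega_n(\mathbb E|r-z_n(\xi_1)|^p)\,r$ acts entrywise. We write $g=g_\infty$. Differentiation gives
$$(Dg_n(y)u)_i=\sum_jA_{ij}k_{ij}(u_i-u_j),\qquad k_{ij}=\omega_n(T_i)+p\,\omega_n'(T_i)(Ly)_i\,|y_i-y_j|^{p-1}\operatorname{sign}(y_i-y_j), \tag{6}$$
where $T_i=T(y)_i$.

**Sampling errors.** Let $\xi^{(j)}$ be $\xi$ with its $j$-th entry replaced by a value $\xi'_j\in\operatorname{supp}\mu$. For a function $Z$ of $\xi$, put
$$V_+(Z)=\sum_j\mathbb E'\big(Z(\xi)-Z(\xi^{(j)})\big)_+^2,$$
where $\mathbb E'$ averages over $\xi_j'\sim\mu$. By Boucheron et al. (2005, Theorem 2),
$$\|(Z-\mathbb EZ)_+\|_{L^q}\le\big(3q\,\|V_+(Z)\|_{L^{q/2}}\big)^{1/2}\qquad(q\ge2). \tag{7}$$

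Given an integer $n_1\ge1$, let $\Gamma$ be the maximum of $\|As\|_\infty$, $\|ASA\|$ and the quantities
$$|(Az^n)_i|,\qquad\Big|\sum_jA_{ij}|r-z_j^n|^p-\mathbb E|r-z_n(\xi_1)|^p\Big|\qquad(i\le v,\ n\le n_1,\ |r|\le1).$$

**Lemma A.2.**

(a) *For $0<t\le1$, $\mathbb P(\Gamma>t)\le Cn_1vt^{-1}e^{-cdt^2}$. The vector $s$ fails to be $t$-generic with probability at most $4ve^{-dt^2/2}$.*

(b) *$|\Gamma(\xi)-\Gamma(\xi^{(j)})|\le C/d$ and $V_+(\Gamma)\le C/d$.*

(c) *For $n\le N\le n_1$, $\|y^n-z^n\|_\infty\le C_N\Gamma$. Replacing $\xi_j$ changes $y_i^N$ by at most $C_N((I+A)^N)_{ij}$.*

*Proof.* (a) Write $ASA=\sum_js_jAE_jA$, where $E_j$ is the $j$-th coordinate projection. We have $(AE_jA)^2=(A^2)_{jj}AE_jA$ and $(A^2)_{jj}\le1/d$, so $\|\sum_j(AE_jA)^2\|\le1/d$. For self-adjoint $B_j$, Tropp (2012, Theorem 4.1) gives
$$\mathbb P\Big(\Big\|\sum_js_jB_j\Big\|\ge t\Big)\le2v\exp\Big(-\frac{t^2}{2\|\sum_jB_j^2\|}\Big).$$
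This controls $\|ASA\|$. The other quantities are controlled by Hoeffding's inequality and a net of mesh $ct$ in $r$.

(b) $\Gamma$ is a maximum of sums $\sum_jf_j(\xi_j)$ with $\sup|f_j|\le C/d$ and $\sum_j\sup|f_j|\le C$. For $\|ASA\|$, these sums are $\pm\sum_j(d_j/d)(Au)_j^2s_j$ with $\|u\|=1$, and $(Au)_j^2\le1/d_j$. Both claims follow by evaluating a maximizing sum at $\xi$ and $\xi^{(j)}$.

(c) Up to depth $N$, both recursions (5) stay in a box depending only on $N$. There $|Dg_n|\le C_N(I+A)$ by (6), and $\|g_n(z^n)-\bar g_n(z^n)\|_\infty\le C_N\Gamma$. Induct from $y^0=z^0$. ∎

**Linearization at a sign pattern.** Put $\alpha=\min(1,p-1)$, $\gamma=p\varepsilon/16$, and
$$M=\Big(1+\frac p2\Big)L+\frac p2SAS,\qquad\Omega(s,\eta)=\{y:\ \|y-s-t\mathbf 1\|_\infty\le\eta\text{ for some }t\in\mathbb R\}.$$
The matrix $M$ is self-adjoint and the set $\Omega(s,\eta)$ is convex.

**Lemma A.3.** *Let $s$ be $\eta$-generic, with $\eta$ below a suitable constant.*

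(a) *For $y\in\Omega(s,\eta)$ and $n\le\infty$, $|Dg_n(y)-M|\le C(\eta^\alpha+\rho_n)(I+A)$. Also $\|g_n(s)-s\|_\infty\le C(\eta+\rho_n)$.*

(b) *Under (3), $\langle u,(M-I)u\rangle\ge4\gamma\|u\|^2$ for all $u\perp\mathbf 1$.*

(c) *If $\lambda_2\ge p/(p+2)+\varepsilon$, then $\langle u,(M-I)u\rangle\le-\varepsilon$ for some unit vector $u\perp\mathbf 1$.*

*Proof.* (a) We have $T(y)_i=2^{p-1}+O(\eta)$ and $(Ly)_i=s_i+O(\eta)$, which gives the second claim. They also give $k_{ij}=1+\frac p2(1-s_is_j)+O(\eta^\alpha+\rho_n)$. Inserting the main term into (6) yields $M-\frac p2\operatorname{diag}(SAs)$, and $\|SAs\|_\infty\le\eta$.

(b) Let $A_+$ be the part of $A$ with eigenvalues in $(0,1)$, and $-A_-$ the part with negative eigenvalues. Put $B_1=\frac{p+2}pA_+$ and $B_2=SA_-S$. Both are positive semidefinite with norm at most $1-\varepsilon$. For $u\perp\mathbf 1$,
$$\langle u,(M-I)u\rangle\ge\tfrac p2\big(\|u\|^2-\langle u,(B_1+B_2)u\rangle\big).$$
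Up to sign, $A_\pm$ are products of $A$ with spectral projections, so $\|B_1B_2\|\le3\eta$.

Suppose $(B_1+B_2)w=\nu w$ with $\|w\|=1$ and $\nu>1-\varepsilon/2$. Then $(\nu-B_1)B_1w=B_1B_2w$, so $\|B_1w\|\le6\eta/\varepsilon$. The same holds for $B_2w$. Hence $\nu\le12\eta/\varepsilon$, which is impossible for small $\eta$. Therefore $\|B_1+B_2\|\le1-\varepsilon/2$.

(c) Let $u$ be a unit eigenvector for $\lambda_2>1/3$. Then $\|ASu\|=\|ASAu\|/\lambda_2\le3\eta$. Thus $\langle u,(M-I)u\rangle\le-(1+p/2)\varepsilon+3p\eta/2$. ∎

Under (3), parts (a) and (b) provide constants $\eta_0,n_0$ with the following property. Let $s$ be $\eta_0$-generic and $n\ge n_0$. Let $J$ be any average of $Dg_n$, or of $Dg$, over points of $\Omega(s,\eta_0)$. Then $J_{ii}\ge1+p/4$, $|J|\le C(I+A)$, and for $u\perp\mathbf 1$,
$$\langle u,(J-I)u\rangle\ge2\gamma\|u\|^2,\qquad\|u+h_nP(I-J)u\|\le(1-\gamma h_n)\|u\|. \tag{8}$$

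**Lemma A.4.** *Assume (3). Let $s$ be $\eta_0$-generic and $N\ge n_0$.*

(a) *If $y^n\in\Omega(s,\eta_0)$ for all $n\ge N$, then $Py^n$ converges to a limit that depends only on $s$.*

(b) *Suppose $\rho_n=Cn^{-c}$ and $y^l\in\Omega(s,\eta_0)$ for $N\le l\le m$. Then $\|P(y^m-y^n)\|\le C_N\sqrt v\,n^{-c'}$ for $N\le n\le m$, where $c'\in(0,c]$ does not depend on $N$.*

*Proof.* Put $f^n=P(y^n-g(y^n))$. By (5), $P(y^{n+1}-y^n)$ differs from $h_nf^n$ by a vector of norm at most $C\sqrt v\,h_n\rho_n$. While the trajectory stays in $\Omega(s,\eta_0)$, (8) therefore gives
$$\|f^{n+1}\|\le(1-\gamma h_n)\|f^n\|+C\sqrt v\,h_n\rho_n,\qquad2\gamma\|P(y^m-y^n)\|\le\|f^m-f^n\|.$$
Since $h_n\asymp1/n$ and $\|f^N\|\le C\sqrt v$, we obtain $f^n\to0$, at the stated rate in case (b). The first inequality in (8) also shows that $P(y-g(y))$ has at most one zero in $\Omega(s,\eta_0)$ modulo constants. ∎

**Unstable regions attract null sets.**

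**Lemma A.5.** *Let $\Omega$ be a closed convex set, invariant under adding constants, whose elements have oscillation at most $10$. Let $Q$ be a symmetric bilinear form on $\mathbf 1^\perp$ with $Q(u_0,u_0)>0$ for some $u_0$. Suppose that, for some $\sigma\ge0$ and $c>0$,*
$$Q\big(u,P(I-Dg(y))u\big)\ge\sigma Q(u,u)+c\|u\|^2\qquad(y\in\Omega,\ u\perp\mathbf 1).$$
*Then the inputs $x^0\in\mathbb R^v$ with $y^n\in\Omega$ for all large $n$ form a null set.*

*Proof.* Take two trajectories that stay in $\Omega$ from depth $m$ on, and let $u^n$ be their centered difference. If $m$ is large, then for $n\ge m$,
$$Q(u^{n+1},u^{n+1})\ge(1+2\sigma h_n)Q(u^n,u^n)+ch_n\|u^n\|^2.$$
If $Q(u^m,u^m)>0$, then $\sum h_n=\infty$ forces $Q(u^n,u^n)\to\infty$. This is impossible because $u^n$ is bounded. So the closed set of states at depth $m$ whose trajectories stay in $\Omega$ meets each line parallel to $u_0$ at most once. It is null by Fubini's theorem.

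It remains to pull this set back to depth $0$. The layer map (1) is real analytic on each open cone where the coordinates have a fixed strict order. Its Jacobian determinant tends to $1$ at the origin, so it vanishes only on a null set. By the inverse function theorem, preimages of null sets are null. Take the union over $m$. ∎

### A.1 Proof of Theorem 3.1

Let $\theta>0$ be small. In Steps 1–3, constants do not depend on $\theta$. Choose $0<\delta<\min(\eta,b)$ with $\mu((-\delta,\delta))\le\theta/2$, and put $H=\{i:|\xi_i|<\delta\}$. Choose $N\ge n_0$ such that $\rho_n,h_n\le\theta$ for $n\ge N$, and $1-z_N\le\theta/2$ on $[\delta,b]$.

A row of $A^K$ has at most $(\kappa d)^K$ nonzero entries, so mixing forces $d\ge cv^{1/K}$. By Lemma A.2 with $n_1=N$ and Hoeffding's inequality, for large $v$ the following holds with probability at least $1-e^{-cd}$:
$$s\text{ is }\theta\text{-generic},\qquad\|A\mathbf 1_H\|_\infty\le\theta,\qquad\|y^N-z^N\|_\infty\le\theta/2.$$
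We work on this event.

**Step 1: nodes outside $H$ keep their signs.** Define an auxiliary trajectory by $\hat y_i^n=y_i^n$ for $i\notin H$. For $i\in H$, set $\hat y_i^N=s_i$ and $\hat y_i^{n+1}=\hat y_i^n+h_n(\hat y_i^n-g_n(\hat y^n)_i)$. Put
$$w^n=P(\hat y^n-s),\qquad c_n\mathbf 1=\Pi(\hat y^n-s),\qquad\tilde y^n=y^n-c_n\mathbf 1.$$
Thus $\tilde y^n=s+w^n$ outside $H$. We claim that, for a constant $C_1$,
$$\|w^n\|_\infty\le C_1\theta,\qquad\|\tilde y^n\|_\infty\le3\qquad(n\ge N). \tag{9}$$

This holds at depth $N$. Assume it holds up to depth $n$, with $C_1\theta\le\eta_0$. The vectors $y^m$ and $\hat y^m$ differ only on $H$, so $|g_m(y^m)_i-g_m(\hat y^m)_i|\le C\theta$ for $i\notin H$ and $N\le m\le n$. With Lemma A.3(a), this gives
$$w^{m+1}=w^m+h_mP\big[(I-J_m)w^m+r^m\big],\qquad\|r^m\|_\infty\le C\theta.$$
Here $J_m$ satisfies (8), and $C$ does not depend on $C_1$.

By (8), $\|w^m\|\le C\theta\sqrt v$ for $m\le n+1$. Hence $\|\Pi(I-J_m)w^m\|_\infty\le C\theta$. Separating the diagonal of $J_m$, we obtain
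$$|w^{m+1}|\le(1-ph_m/4)|w^m|+Ch_m\big(A|w^m|+\theta\mathbf 1\big).$$
Put $W_l=\max_{N\le m\le n+1}\|A^l|w^m|\|_\infty$. Applying $A^l$ to the last inequality gives $W_l\le C(W_{l+1}+\theta)$. Mixing gives $W_K\le K\max_m\|w^m\|/\sqrt v\le C\theta$. Therefore $W_0\le C_1\theta$ for a suitable constant $C_1$, which we now fix. This is the first bound in (9) at depth $n+1$.

Next, applying $\Pi$ to the recursion for $\hat y$ gives $c_{n+1}=(1+h_n)c_n+O(h_n\theta)$. Also $\|A|\tilde y^n-s|\|_\infty\le C\theta$, so $g_n(y^n)_i=\psi(\tilde y_i^n)+O(\theta)$ at every node, with $\psi$ as in (4). Hence
$$\tilde y_i^{n+1}=\tilde y_i^n+h_n\big(\tilde y_i^n-\psi(\tilde y_i^n)+O(\theta)\big). \tag{10}$$
The steps are $O(\theta)$, and $\psi(r)/r\ge2$ for $|r|\ge2$. Thus $|\tilde y_i^{n+1}|\le3$, which proves (9).

The weighted mean of $\tilde y^n$ is $O(\theta)$ and its variance is $1+O(\theta)$. So $\|Y^n-\tilde y^n\|_\infty\le C\theta$, and part 1 follows.

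**Step 2: every node settles.** The function $\psi(r)/r$ is even and strictly increasing in $|r|$. We have $\psi'(0)=2^{1-p}<1$, $\psi(1)=1$ and $\psi'(1)=1+p/2$. So $r-\psi(r)$ has exactly the three simple zeros $-1,0,1$, and elsewhere it points toward $\operatorname{sign}r$.

Since $\sum h_n=\infty$, (10) leaves two possibilities for each coordinate. Either it stays within $C\theta$ of $0$ forever, or it eventually stays within $C\theta$ of $1$ or of $-1$. Hence $y^n\in\Omega(s^*,C\theta)$ for all large $n$, where $s^*\in\{-1,0,1\}^v$ agrees with $s$ outside $H$.

**Step 3: no node settles at zero.** Suppose that $Z=\{i:s_i^*=0\}$ is nonempty. Let $I_H$ and $I_Z$ denote the coordinate projections, and let $o(1)$ refer to $\theta\to0$, uniformly in the graph. By Cauchy–Schwarz, $\|I_HA\|=\|AI_H\|\le\sqrt\theta$.

For $y\in\Omega(s^*,C\theta)$, formula (6) shows three things. The diagonal entries of $Dg(y)$ are $\psi'(s_i^*)+o(1)$. Off-diagonal entries with $i,j\notin H$ differ from those of $M$ by $o(1)A_{ij}$. All other entries are $O(A_{ij})$. Thus, in operator norm,
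$$Dg(y)=M-(1+p/2-2^{1-p})I_Z+o(1).$$

For $u\perp\mathbf 1$, write $u_1=I_Zu$ and $u_2=u-u_1$. Since $Mu_1=(1+p/2)u_1+o(\|u\|)$,
$$(I-Dg(y))u=(1-2^{1-p})u_1-(M-I)u_2+o(\|u\|).$$
Moreover, $\Pi u_2=-\Pi Au_1=o(\|u\|)$, and $\|\Pi M\|=o(1)$ because $M\mathbf 1=\frac p2SAs$. Define $Q(u,u')=\langle u_1-u_2,u'\rangle$. Lemma A.3(b) gives
$$Q\big(u,P(I-Dg(y))u\big)\ge(1-2^{1-p})\|u_1\|^2+4\gamma\|u_2\|^2-o(\|u\|^2).$$
The form $Q$ is positive at $P\mathbf 1_{\{i\}}$ for $i\in Z$. So Lemma A.5 applies with $\sigma=0$.

There are finitely many triples $(s,H,s^*)$, and $\xi$ has a density. Therefore $Z$ is almost surely empty. The sign vector $s^*$ is $3\theta$-generic, because $\|A\mathbf 1_H\|_\infty\le\theta$ and $\|AI_H\|^2\le\theta$. Lemma A.4(a), applied to $s^*$, gives convergence. Taking $\theta$ small compared with $\eta$ proves part 2. ∎

### A.2 Proof of Theorem 3.2

Take $n_1=\lceil v^{2/c'}\rceil$ with $c'$ from Lemma A.4. Then $\sum_{n\le n_1}h_n\le C\log v$. Set
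$$\theta=\Lambda\frac{\log v}{\sqrt d}.$$
We choose $N$ large, then $\Lambda$ large, and then $d/\log^4v$ large. In particular, $N\le n_1$ and $\theta\log v$ is as small as we wish. Constants $C$ are independent of $N$ and $\Lambda$, while $C_N,c_N$ may depend on $N$.

Multiply $\Gamma$ by a constant $C_N\ge1$ so that Lemma A.2(c) reads $\|y^n-z^n\|_\infty\le\Gamma$ for $n\le N$. Then $\mathbb E\Gamma\le C_N\sqrt{\log v/d}$, and Lemma A.2(b) holds with $C_N$ in place of $C$.

Let $e^n=P(y^n-z^n)$. For $N\le n\le n_1$, let $\mathcal F_n$ be the following set of functions of $\xi$:
$$\pm(Ae^m)_i,\qquad\pm(ASe^m)_i\qquad(i\le v,\ N\le m\le n).$$
Put $\Phi_n=\max(\Gamma,\max_{f\in\mathcal F_n}f)$ and $\Phi_{N-1}=\Gamma$.

**Step 1: neighborhood averages control every node.** Let $\zeta^n=\bar g_n(z^n)-g_n(z^n)$. Then $\|\zeta^n\|_\infty\le C\Gamma$. Conditioning on $\xi_i$ also gives $\mathbb E|\zeta_i^n|\le C/\sqrt d$. Define $r^n$ by
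$$e^{n+1}=\Big(1-\frac{ph_n}2\Big)e^n+h_n\Big[\Big(1+\frac p2\Big)Ae^n-\frac p2SASe^n+P\zeta^n+r^n\Big]. \tag{11}$$
By (5),
$$r^n=P\big[Me^n-g_n(z^n+e^n)+g_n(z^n)\big]+\tfrac p2\Pi SASe^n.$$
Self-adjointness gives $\|\Pi SASe\|_\infty\le\|As\|_\infty\|e\|_\infty$. Since $\alpha=1$, Lemma A.3(a) yields, for any fixed $C_0\ge2$,
$$\Gamma\le\theta,\quad\|e^n\|_\infty\le C_0\theta\quad\Longrightarrow\quad\|r^n\|_\infty\le C(\rho_n+C_0\theta)C_0\theta. \tag{12}$$

Choose $C_0$ large, independently of $N$. For $N$ large and $\theta$ small, the right side of (12) is at most $\theta$. Induction in (11), starting from $\|e^N\|_\infty\le2\Gamma$, then gives
$$\Phi_{n-1}<\theta\quad\Longrightarrow\quad\|e^m\|_\infty\le C_0\theta\quad(N\le m\le n). \tag{13}$$

**Step 2: influences are bounded uniformly in depth.** We claim that, for any replacement values $\xi_j'$,
$$\Phi_{n-1}(\xi)<\theta\quad\Longrightarrow\quad\sum_j\big(f(\xi^{(j)})-f(\xi)\big)^2\le C_N/d\quad(f\in\mathcal F_n). \tag{14}$$

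Let $U^m$ be the matrix whose $j$-th column is $e^m(\xi^{(j)})-e^m(\xi)$. Note that $\Gamma(\xi^{(j)})\le2\theta$. By Lemma A.2(c), $\|U^N\|\le C_N$. Before centering, the $j$-th column of $U^N$ has $j$-th entry at most $3\theta$ in modulus, and its other entries have total norm at most $C_N/\sqrt d$. So each column of $U^N$ has norm at most $C\theta$.

Fix $m<n$ and a column $u$ of $U^m$, with index $j$. Write $z=z^m(\xi)$, $z'=z^m(\xi^{(j)})$, $e=e^m(\xi)$ and $R(z,e)=g_m(z+e)-\bar g_m(z)$. The vectors $z$ and $z'$ differ only at $j$. The corresponding column of $U^{m+1}$ is
$$u+h_mP(u-\Delta),\qquad\Delta=R(z',e+u)-R(z,e).$$
We split $\Delta$ in two ways.

*The first splitting bounds the columns.* Write $\Delta=Ju+[R(z',e)-R(z,e)]$, where $J$ averages $Dg_m$ between $z'+e$ and $z'+e+u$. As long as $\|u\|\le C\theta$, this $J$ satisfies (8) for the sign vector of $\xi^{(j)}$. The bracket is $O(A_{ij})$ at $i\ne j$. At $j$, each of its two terms is $O(\theta)$, by (13) and the bound on $\zeta^m$. So the new column has norm at most $(1-\gamma h_m)\|u\|+Ch_m\theta$. By induction, all columns of $U^m$ have norm at most $C\theta$ for $m\le n$.

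*The second splitting bounds the operator norm.* Write
$$\Delta=Dg_m(z+e)u+\chi+[R(z',e+u)-R(z,e+u)],$$
where $\chi$ is the Taylor remainder. The Jacobian is now the same for every column. The bracket is at most $C(I+A)_{ij}$ at node $i$. Since $p\ge2$, $g_m$ is $C^2$, and $|\chi|\le C(I+A)(u\odot u)$.

The matrix $U^m\odot U^m$ has column sums at most $C\theta^2$ and row sums at most $C\|U^m\|^2$. By Schur's test, its norm is at most $C\theta\|U^m\|$. Therefore
$$\|U^{m+1}\|\le(1-\gamma h_m+C\theta h_m)\|U^m\|+Ch_m,$$
and $\|U^m\|\le C_N$ for $m\le n$.

Rows of $A$ have Euclidean norm at most $d^{-1/2}$. So rows of $AU^m$ and $ASU^m$ have norm at most $C_N/\sqrt d$. The change of $s_j$ contributes a further $O(A_{ij})$ to the change of $(ASe^m)_i$. This proves (14).

**Step 3: concentration of the stopped maximum.** We claim that $V_+(\min(\theta,\Phi_n))\le C_N/d$ for every $\xi$.

Let $m$ be the first index in $[N-1,n]$ with $\Phi_m(\xi)\ge\theta$, or $m=n$ if there is none. Choose $f\in\{\Gamma\}\cup\mathcal F_m$ attaining $\Phi_m(\xi)$, with $\mathcal F_{N-1}=\emptyset$. Then $\min(\theta,\Phi_n)\ge\min(\theta,f)$ everywhere, with equality at $\xi$. It therefore suffices to bound $V_+(f)$ at $\xi$. If $f=\Gamma$, use Lemma A.2(b). Otherwise $\Phi_{m-1}(\xi)<\theta$, and (14) applies.

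By (7) with $q=c_N\theta^2d$ and Markov's inequality,
$$\mathbb E\Phi_n\le\theta/2\quad\Longrightarrow\quad\mathbb P(\Phi_n\ge\theta)\le\varpi:=\exp(-c_N\Lambda^2\log^2v). \tag{15}$$

**Step 4: the mean stays small.** We prove $\mathbb E\Phi_n\le\theta/2$ for $N-1\le n\le n_1$ by induction. It holds for $n=N-1$. Assume it for $n-1$, so that $\mathbb P(\Phi_{n-1}\ge\theta)\le\varpi$. For every input and every $m\le n_1$, the vectors $e^m$ and $r^m$ are bounded by $v^C$, since $|y_i^m|\le b/a_m$ and $h_m\asymp1/m$.

First we bound the fluctuations. For $f\in\mathcal F_n$ and $2\le q\le\log v$, (14) gives
$$\|V_+(f)\|_{L^{q/2}}\le C_N/d+v^C\varpi^{2/q}\le2C_N/d$$
when $\Lambda$ is large. The family $\mathcal F_n$ is closed under negation and has at most $v^C$ members. Using (7) with $q=2$ and with $q=\log v$, we obtain
$$\operatorname{Var}f\le C_N/d,\qquad\mathbb E\max_{f\in\mathcal F_n}|f-\mathbb Ef|\le C_N\sqrt{\log v/d}. \tag{16}$$

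Next we bound the expectations. The map $\xi\mapsto e^m$ is odd, so $\mathbb E[Ae^m]=0$. By (16), $\mathbb E|(Ae^m)_i|\le C_N/\sqrt d$. The remaining expectations are the entries of $\pm A\beta^m$, where $\beta^m=\mathbb E[Se^m]$.

Multiply (11) by $S$ and take expectations. By (12) and (13), for $m<n$ we have, in $\ell^\infty$,
$$\beta^{m+1}=\Big(I-\frac{ph_m}2(I+A)\Big)\beta^m+h_m\,O\Big(\frac{C_N}{\sqrt d}+(\rho_m+\theta)\theta\Big).$$
The exceptional event contributes $v^C\varpi$, which is absorbed in the first error term. The matrix on the right has $\ell^\infty$ norm at most $1$. Summing over layers gives, for $m\le n$,
$$\|\beta^m\|_\infty\le2\,\mathbb E\Gamma+C_N\frac{\log v}{\sqrt d}+C\theta\sum_{l\ge N}h_l\rho_l+C\theta^2\log v\le\frac\theta4.$$
The choice of $N$ controls the third term, the choice of $\Lambda$ the first two, and the degree assumption the last. Together with (16), this gives
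$$\mathbb E\Phi_n\le\mathbb E\Gamma+\theta/4+C_N\sqrt{\log v/d}\le\theta/2,$$
which completes the induction.

**Step 5: all remaining depths.** By (15), $\Phi_{n_1}<\theta$ with probability at least $1-e^{-\log^2v}$. On this event, (13), Lemma A.2(c) and $\|\Pi z^n\|_\infty\le\Gamma$ give
$$\|Py^n-z^n\|_\infty\le C\theta\qquad(0\le n\le n_1).$$
In particular, $y^n\in\Omega(s,\eta_0/4)$ for $N\le n\le n_1$.

Consider any trajectory that lies in $\Omega(s,\eta_0/2)$ for $N\le n\le n_1$. As long as it remains in $\Omega(s,\eta_0)$, Lemma A.4(b) gives
$$\|P(y^n-y^{n_1})\|\le C_Nv^{-3/2}\le\theta\qquad(n\ge n_1).$$
One layer moves $Py^n$ by $O(h_n)$ in $\ell^\infty$, so the trajectory can never leave $\Omega(s,\eta_0)$. By Lemma A.4(a), it converges to a limit determined by $s$.

For our trajectory, this gives $\|Py^n-z^{\min(n,n_1)}\|_\infty\le C\theta$ for all $n$. We also have $s_iz_i^n\ge c$, $\|z^n-s\|_\infty\le\rho_n$ and $\rho_{n_1}\le\theta$. Standardizing proves the theorem. ∎

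### A.3 Proof of Theorem 3.3

Fix any admissible $\mu$ to define $a_n$ and $y^n=x^n/a_n$. Suppose that $Y^n\to Y^\infty$, where $\|Y^\infty-s\|_\infty\le\eta$ and $s$ is $\eta$-generic.

**Step 1: the scale.** Put $b_n=\|Px^n\|/\|\mathbf 1\|$. Then
$$Px^{n+1}=b_nP\big[Y^n-\tanh(b_n^pT(Y^n))\odot LY^n\big].$$
For large $n$, we have $T(Y^n)=2^{p-1}+O(\eta)$ entrywise, and both $Y^n$ and $LY^n$ equal $s+O(\eta)$. Hence $b_{n+1}\le b_n(1-c\tanh(cb_n^p))$, so $b_n\to0$.

Expanding to first order gives $b_{n+1}=b_n(1-(\nu+o(1))b_n^p)$, where
$$\nu=\frac{\langle Y^\infty,T(Y^\infty)\odot LY^\infty\rangle}{\|\mathbf 1\|^2}=2^{p-1}+O(\eta).$$
Thus $b_n^{-p}\sim p\nu n$. By Lemma A.1, $Py^n$ converges to $y^*=(2^{p-1}/\nu)^{1/p}Y^\infty\in\Omega(s,C\eta)$.

**Step 2: an unstable eigenvalue.** On $\mathbf 1^\perp$, write $B=P(I-Dg(y^*))=B_0+E$ with $B_0=P(I-M)P$. By Lemma A.3, $B_0$ is self-adjoint with an eigenvalue at least $\varepsilon$, and $\|E\|\le C\eta^\alpha$. We show that $B$ has an eigenvalue with positive real part.

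Suppose first that $p\ge2$ and $\eta=c/\log v$. We use an argument of Kahan (1975). In a Schur basis for $B$, the strictly upper triangular part of $B$ equals that of $B-B^*=E-E^*$. Triangular truncation has norm $O(\log v)$, so this part has norm at most $C\|E\|\log v$. Comparing Hermitian parts gives
$$\max\operatorname{Re}\operatorname{spec}B\ge\varepsilon-C\|E\|\log v>0.$$

Suppose next that $\mathcal G$ is $K$-mixing. Then $\operatorname{tr}A^{2K}\le K$. So $B_0+\frac p2I=P[(1+\frac p2)A-\frac p2SAS]P$ has bounded Schatten $2K$-norm, and $B_0$ has a bounded number of positive eigenvalues. Some $t\in[\varepsilon/4,\varepsilon/2]$ is therefore at distance at least a constant $c_1>0$ from $\operatorname{spec}B_0$. If $\|E\|<c_1$, no matrix on the segment from $B_0$ to $B$ has an eigenvalue with real part $t$. By continuity, $B$ has an eigenvalue with real part larger than $t$.

**Step 3: the basin is null.** Choose $\sigma>0$ below the largest real part of an eigenvalue of $B$, and different from all these real parts. The inertia theorem (Ostrowski & Schneider, 1962) gives a symmetric form $Q$ with $Q(u,(B-\sigma)u)\ge\|u\|^2$. Its positive index equals the number of eigenvalues of $B-\sigma$ in the right half-plane, which is at least one.

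By continuity of $Dg$, Lemma A.5 applies to a small closed ball around $y^*$, extended by constants. The interiors of countably many such balls cover all possible limits $y^*$. The inputs in the theorem therefore lie in a countable union of null sets. ∎

### A.4 Proof of Corollary 3.4

Each limit in Theorem 3.2 has sign vector $s$, so distinct binary inputs give distinct limits. By continuity of the first $n_1$ layers, nearby inputs have trajectories in $\Omega(s,\eta_0/2)$ for $N\le n\le n_1$. By Step 5 of Section A.2, they have the same limit. This proves part 1.

For part 2, let $\Sigma\in\{\pm1\}^{v\times m}$ be the matrix of input signs. With probability at least $1-2e^{-\log^2v}$, its largest singular value satisfies $\sigma_1(\Sigma)\le\sqrt v+C(\sqrt m+\log v)$ (Vershynin, 2018, Theorem 4.6.1). Apply Theorem 3.2 to each channel, and let $\delta_n$ be its error bound. Since $\|\Sigma\|_*\ge\|\Sigma\|_F^2/\sigma_1(\Sigma)$ and $\|\mathbf Y^n-\Sigma\|_*\le\sqrt m\,\|\mathbf Y^n-\Sigma\|_F$, we have
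$$\|\mathbf Y^n\|_*\ge\frac{vm}{\sigma_1(\Sigma)}-m\sqrt v\,\delta_n,\qquad\|\mathbf Y^n\|_F\le\sqrt{vm}\,(1+\delta_n).$$
The claim follows because $d\le v$. ∎
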